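# An Entropy Floor and a Logarithmic Perception-Robustness Tradeoff in Memoryless Digital Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohayon, Michaeli and Elad showed that the Lipschitz constant of a deterministic restoration algorithm diverges as its joint perceptual index tends to zero. For digital measurements, such as quantized pixels or JPEG coefficients, the index cannot tend to zero, and their bound never diverges. We determine what happens instead, for $\ell_p$ norms with $1\le p\le 2$. For every non-invertible problem made of i.i.d. blocks with non-constant, finite-valued measurements, the index per block has a positive floor, given in high dimension by an exact single-letter formula. Coming within $\eta$ of the floor requires a Lipschitz constant of order $(\log(1/\eta))^{1/p}$. In high dimension this order is attained by a sparse random estimator, and the forced instability occurs at most inputs under random perturbations. The Lipschitz lower bound extends, with $\eta+1/n$ in place of $\eta$, to arbitrary priors on $n$ blocks. The extension requires independent, non-degenerate measurement noise and a positive lower bound on the ordinary perceptual index.

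## 1. Introduction

A restoration algorithm estimates an image $X$ from a degraded measurement $Y$. Its outputs should look natural and agree with the measurement. Ohayon et al. (2024) combine these requirements in the *joint perceptual index*, the Wasserstein distance between $p_{\hat X,Y}$ and $p_{X,Y}$. For non-invertible degradations, they prove that deterministic estimators $\hat X=f(Y)$ with index at most a given threshold satisfy

$$\mathrm{Lip}(f)\ \ge\ \frac{m_1}{\sqrt{W_p(p_{X,Y},p_{\hat X,Y})}}-m_2, \tag{1}$$

where $m_1,m_2>0$ depend on $p_{X,Y}$ and on the threshold.

The force of (1) is its divergence at zero. However, the input to a restoration network is a digital file. A deterministic estimator then has finitely many possible outputs, and its index stays a positive distance from zero. This leaves two questions. What is the best achievable index? Does approaching that value cause instability, or does the tradeoff simply stop?

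We answer both for problems made of $n$ i.i.d. blocks, and obtain a lower bound for dependent blocks. Throughout, measurements take finitely many values and distances are $\ell_p$ with $1\le p\le2$. Our contributions are the following.

1. For non-invertible i.i.d. problems with non-constant measurements, the best index per block tends to a floor $J^*>0$ as $n\to\infty$. The floor is a constrained distortion-rate function of the pair (image, measurement), evaluated at the entropy of the measurement (Theorem 4.1).
2. For the same problems, every $K$-Lipschitz estimator misses the floor by at least $e^{-C(1+K^p)}$. We construct one that misses it by at most $Ce^{-cK^p}+Cn^{-1/4}$. Thus the asymptote of the tradeoff moves from $0$ to $J^*$, and the divergence has the exact order $(\log(1/\eta))^{1/p}$ (Theorem 4.1).
3. For these problems in high dimension, the instability occurs at most inputs under random perturbations (Theorem 4.2). Ohayon et al. (2024) suggested instability near many inputs on the basis of experiments.
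4. A logarithmic lower bound also holds for arbitrary priors, provided that the noise is independent and non-degenerate and the ordinary perceptual index is bounded below (Theorem 4.3).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and solves a toy example. Sections 5 and 6 give a summary and limitations. The proofs are in the appendices.

## 2. Motivation and Related Works

### 2.1. Deterministic Restoration

Blau and Michaeli (2018) quantify perceptual quality by a distance between $p_{\hat X}$ and $p_X$. Ohayon et al. (2023) show that only the posterior sampler combines perfect perceptual quality with perfect consistency. Bound (1) is the closest result to ours. Its authors name JPEG decoding and text restoration among its applications, and both have discrete inputs. Freirich et al. (2024) study the tradeoff between distortion and perception on finite alphabets, whereas our subject is robustness.

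### 2.2. Lossy Compression

The graph $\{(f(y),y)\}$ can be read as a codebook for the pair $(X,Y)$. Bounding a Wasserstein distance from below by a distortion-rate function is standard; see, for example, Qu et al. (2025). Constraints on the output law appear in Saldi et al. (2015). Our codebook is unusual in that each codeword contains its own label $y$, whose law is prescribed. We analyze it with soft covering (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013) and the transportation inequality of Marton (1986).

### 2.3. Sparse Codes

Two ideas come from sparse-graph coding. First, sparse linear codes stay away from the rate-distortion bound of the binary symmetric source (Dimakis et al., 2007; Kudekar and Urbanke, 2008). Kudekar and Urbanke exploit the infinite slope of entropy at zero, and so do our lower bounds. Mazumdar et al. (2014) prove related logarithmic bounds for channel codes, including nonlinear ones.

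Second, sparse random codes can come close to that bound. Ciliberti and Mézard (2005) predicted an exponentially fast approach in the degree, Ciliberti et al. (2005) used random nonlinear gates, and Martinian and Wainwright (2006) gave rigorous moment analyses. These results concern binary sources or channels. We need arbitrary real-valued maps, general sources, a prescribed input law and, in Theorem 4.3, dependent blocks.

## 3. Problem Formulation

An image $X=(X_1,\dots,X_n)$ consists of $n$ blocks in $\mathcal X=[0,1]^a$. The measurement $Y=(Y_1,\dots,Y_n)$ has entries in a finite subset $\mathcal Y$ of a Euclidean space, with $q=|\mathcal Y|\ge2$. We write $S=(X,Y)$. An estimator is a map $f:\mathcal Y^n\to\mathcal X^n$. Restricting outputs to the cube loses nothing, because clipping increases neither the index nor the Lipschitz constant.

**Definition 3.1.** A problem is *memoryless* if the pairs $(X_i,Y_i)$ are i.i.d. with some law $P$, and the law $\mu$ of $Y_1$ gives positive mass to every point of $\mathcal Y$. It is *non-invertible* if $X_1$ is not almost surely a function of $Y_1$.

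We fix $p\in[1,2]$ and write $\|\cdot\|$ for the $\ell_p$ norm. Logarithms are natural, $h$ is the binary entropy function, and $\Delta(\cdot,\cdot)$ counts the blocks in which two sequences differ.

### 3.1. Lipschitz Continuity

$\mathrm{Lip}(f)$ is the least $K$ such that $\|f(y)-f(y')\|\le K\|y-y'\|$ on the support of $p_Y$. Let $d_-$ and $d_+$ be the smallest and largest values of $\|b-b'\|^p$ over distinct $b,b'\in\mathcal Y$. Every estimator has $\mathrm{Lip}(f)^p\le an/d_-$. Divergence is therefore possible only as $n$ grows, and we seek bounds whose constants do not depend on $n$.

### 3.2. Joint Perceptual Quality

The index per block and its best deterministic value are

$$J(f)=\frac1n W_p^p\big(p_{X,Y},\,p_{f(Y),Y}\big),\qquad J_n^*=\inf_f J(f).$$

The transport cost of one block is $d((x,y),(x',y'))=\|x-x'\|^p+\|y-y'\|^p$. It is at most $d_{\max}=a+d_+$. Its sum over blocks is denoted by $d_n$.

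### 3.3. The Entropy Floor

For a memoryless problem and $R\ge0$, let

$$D(R)=\min\big\{\mathbb E\,d(S_1,V):\ S_1\sim P,\ \ V=(X',Y')\in\mathcal X\times\mathcal Y,\ \ Y'\sim\mu,\ \ I(S_1;V)\le R\big\}.$$

The minimum exists by compactness and lower semicontinuity of mutual information. With $H=H(Y_1)>0$, the *entropy floor* is

$$J^*=D(H).$$

## 4. The Tradeoff for Digital Measurements

**Theorem 4.1.** *Consider a memoryless, non-invertible problem and $1\le p\le2$. Then $J^*>0$, and there are constants $c,C>0$, depending only on $P$ and $p$, such that the following hold for every $n$.*

*(i) Every estimator satisfies*
$$J(f)\ \ge\ J^*+e^{-C(1+\mathrm{Lip}(f)^p)}.$$

*(ii) For every $K\ge0$ there is an estimator with $\mathrm{Lip}(f)\le K$ and*
$$J(f)\ \le\ J^*+Ce^{-cK^p}+Cn^{-1/4}.$$

*Proof.* See Appendix A for positivity and (i), and Appendix B for (ii). ∎

In particular, $J_n^*\to J^*$. Part (i) can be written in the form of (1) as

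$$\mathrm{Lip}(f)^p\ \ge\ \frac1C\log\frac1{J(f)-J^*}-1 .$$

This bound diverges at a strictly positive index, below which no deterministic estimator exists. Part (ii) shows that neither the location nor the order of the divergence can be improved. For small $\eta$ and all $n\ge(2C/\eta)^4$,

$$\inf\{\mathrm{Lip}(f):J(f)\le J^*+\eta\}\ \asymp\ \big(\log(1/\eta)\big)^{1/p}.$$

The lower bound has a short explanation. An estimator near the floor must use nearly all the entropy of its input to describe $(X,Y)$. Resampling a fraction $t$ of the input frees about $t\log(1/t)$ nats per block, while a $K$-Lipschitz estimator pays only about $K^pt$ in transport cost. Once $\log(1/t)$ is much larger than $K^p$, the freed entropy is worth more than it costs.

The estimator in (ii) needs no training. Each input symbol feeds a hash at $O(K^p)$ output blocks. Each block uses its hash in place of a random seed.

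### 4.1. Toy Example Illustration

Let $X_i$ be uniform bits, let $Y_i$ be $X_i$ flipped with probability $\theta\in(0,1/2]$, and take $p=1$. Then

$$J^*=2\epsilon,\qquad\text{where } \epsilon\in(0,\tfrac12)\text{ solves } h(\epsilon)=\tfrac12h(\theta).$$

To see this, note that $|X_1-x'|$ is affine in $x'\in[0,1]$. Randomized rounding therefore makes $X'$ binary without changing the cost or increasing the information. For binary $V$ with expected cost $D$, Fano's inequality and concavity of $h$ give

$$I(S_1;V)\ge\log2+h(\theta)-2h(D/2).$$

Since $H=\log 2$, we get $J^*\ge2\epsilon$.

Conversely, the parity of two independent Bernoulli($\epsilon$) bits has entropy at most $2h(\epsilon)=h(\theta)$, so $2\epsilon(1-\epsilon)\le\theta$. Hence $S_1$ can be generated from a suitably correlated pair $V$ of uniform bits by flipping each independently with probability $\epsilon$. This gives cost $2\epsilon$ and information $\log2$.

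For $\theta=0.11$, the posterior sampler has index $0$, the identity map has index $0.11$, and the floor is about $0.083$. No deterministic estimator removes even a quarter of the identity's index. Approaching the improvement that is available requires an unbounded Lipschitz constant.

### 4.2. Instability at Most Inputs

Let $Y^t$ be obtained from $Y$ by replacing each symbol, independently with probability $t$, by a fresh sample from $\mu$. This perturbation does not depend on $f$ and preserves the input law.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, there are $c,C,t_0>0$, depending only on $P$ and $p$, such that if $J(f)\le J^*+\eta$ and $0<t\le t_0$, then*

$$\Pr\Big(\|f(Y^t)-f(Y)\|>c\,\big(\log\tfrac1t\big)^{1/p}\,\|Y^t-Y\|\Big)\ \ge\ 1-\frac{C\eta}{t}-e^{-ctn}.$$

*Proof.* See Appendix A. ∎

Take $t=\sqrt\eta$, with $\eta$ small and $n$ large. Then amplification of order $(\log(1/\eta))^{1/p}$ occurs with probability $1-O(\sqrt\eta)$. The least possible typical sensitivity thus has the same order as the least possible worst-case sensitivity.

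### 4.3. Arbitrary Image Priors

Call a degradation *$\kappa$-noisy* if, for every image $x$, the symbols $Y_i$ are independent given $X=x$, and two independent measurements of $x$ differ in at least $\kappa n$ symbols on average. Each symbol may depend on the whole image. For example, normalized blurring and subsampling, followed by i.i.d. Gaussian noise of fixed variance and a fixed nontrivial quantizer, is $\kappa$-noisy with $\kappa>0$ independent of $n$.

**Theorem 4.3.** *Let $X$ have any law on $\mathcal X^n$, let the degradation be $\kappa$-noisy with $\kappa>0$, and let $1\le p\le2$. If $\frac1nW_p^p(p_X,p_{f(Y)})\ge\rho>0$, then*

$$J(f)\ \ge\ J_n^*+e^{-C(1+\mathrm{Lip}(f)^p)}-\frac1n,$$

*where $C$ depends only on $a,p,d_+,\kappa$ and $\rho$.*

*Proof.* See Appendix C. ∎

The condition on $f$ is automatic if $X$ has differential entropy at least $ne_0$ for a fixed $e_0\in\mathbb R$. Indeed, $\hat X$ takes at most $q^n$ values. For every coupling of $X$ and $\hat X$, the Shannon lower bound gives

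$$n\log q\ \ge\ I(X;\hat X)\ \ge\ ne_0-na\log\Big(c_p\big(\tfrac1{na}\mathbb E\|X-\hat X\|^p\big)^{1/p}\Big),$$

where $c_p$ depends only on $p$. So $\rho=a\,c_p^{-p}e^{p(e_0-\log q)/a}$ works for every $f$, and also $J_n^*\ge\rho$. This class includes noisy memoryless problems with uniform $X$. By Theorem 4.1(ii), the logarithmic order cannot be improved over the class.

## 5. Summary

For non-invertible memoryless problems with digital measurements and $1\le p\le 2$, deterministic restoration has a positive floor on its joint perceptual index. Instability diverges at this floor, with the exact order $(\log(1/\eta))^{1/p}$ in high dimension, and it affects most inputs. The Lipschitz lower bound persists for dependent images under the conditions of Theorem 4.3.

## 6. Limitations

The formula for the floor, the construction and Theorem 4.2 are proved only for i.i.d. blocks. For an individual dependent prior we give only a lower bound, and the true cost may be larger.

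We do not determine the best constant in the exponent, and we do not claim that the term $n^{-1/4}$ is optimal. The constants depend on the quantizer, so the results do not describe the limit of infinitely fine quantization. The lower-bound proofs use $p\le2$.

## Impact Statement

This work is theoretical. In the models considered, part of the joint perceptual index of a deterministic method cannot be removed by better training. Users of such indices should expect gains close to the floor to cost stability.

## A. Proofs of Theorem 4.1(i) and Theorem 4.2

The first lemma puts a price on unused input entropy. The second bounds the cost of perturbing the input.

**Lemma A.1.** *For a memoryless, non-invertible problem, $J^*>0$, and there is $\lambda\in(0,\infty)$ such that*

$$D(R)\ge J^*+\lambda(H-R)\qquad\text{for all }R\ge0. \tag{2}$$

*For every $f$ and every coupling of $S\sim P^n$ with $Y'\sim\mu^n$,*

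$$\mathbb E\,d_n\big(S,(f(Y'),Y')\big)\ \ge\ nJ^*+\lambda H(Y'\mid S). \tag{3}$$

*In particular, $J_n^*\ge J^*$.*

*Proof.* If $D(H)=0$, a minimizer has $V=S_1$ almost surely, so $I(S_1;S_1)\le H$. By non-invertibility, some finite-valued function $\Xi$ of $X_1$ has $H(\Xi\mid Y_1)>0$. Then $I(S_1;S_1)\ge H(\Xi,Y_1)>H$, a contradiction.

The function $D$ is convex, because mutual information is convex in the channel while the cost and the constraint $Y'\sim\mu$ are linear. Quantizing $X_1$ finely and keeping $Y_1$ shows that $D(R)\to0$ as $R\to\infty$. At the interior point $H$, the function therefore has a finite subgradient $-\lambda$, and $D(H)>0$ forces $\lambda>0$. This proves (2).

Let $V_i=(f_i(Y'),Y_i')$. Since the $S_i$ are independent,

$$\sum_i I(S_i;V_i)\le I(S;Y')=nH-H(Y'\mid S).$$

Also $\mathbb E\,d(S_i,V_i)\ge D(I(S_i;V_i))$. Applying (2) and summing gives (3). ∎

**Lemma A.2.** *For any law of $S=(X,Y)$, let $(S,Y')$ be a coupling with $Y'\sim p_Y$ that attains $J(f)$. Generate $Y''$ from $Y'$ by a Markov kernel, independently of $S$ given $Y'$. Then*

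$$\mathbb E\,d_n\big(S,(f(Y''),Y'')\big)\le n\big(2J(f)-J_n^*\big)+2\,\mathbb E\|f(Y'')-f(Y')\|^p+d_+\mathbb E\,\Delta(Y',Y'').$$

*Proof.* For real $u,v$ and $1\le p\le2$,

$$|u+v|^p+|u-v|^p\le2(u^2+v^2)^{p/2}\le2|u|^p+2|v|^p.$$

Applying this coordinatewise gives

$$\|X-f(Y'')\|^p\le2\|X-f(Y')\|^p+2\|f(Y'')-f(Y')\|^p-\|X-2f(Y')+f(Y'')\|^p.$$

Let $f^\sharp(y)$ be $\mathbb E[2f(Y')-f(Y'')\mid Y'=y]$, clipped to $\mathcal X^n$. This is a deterministic estimator. Jensen's inequality, conditional on $(S,Y')$, gives

$$\mathbb E\|X-2f(Y')+f(Y'')\|^p\ \ge\ \mathbb E\|X-f^\sharp(Y')\|^p\ \ge\ nJ_n^*-\mathbb E\|Y-Y'\|^p.$$

Combine the last two displays with $\|Y-Y''\|^p\le\|Y-Y'\|^p+d_+\Delta(Y',Y'')$. ∎

**Lemma A.3.** *In a memoryless, non-invertible problem, suppose $J(f)\le J^*+\eta$. For $L\ge0$ and $t\in(0,1)$, let $N=\Delta(Y,Y^t)$, and let $E$ be the event $\|f(Y^t)-f(Y)\|\le L\|Y^t-Y\|$. Then*

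$$\mathbb E[N\mathbf 1_E]\,\Big(\lambda\log\frac1t-(2L^p+1)d_+\Big)\le2\eta n. \tag{4}$$

*Proof.* Take $(S,Y')$ attaining $J(f)$, and propose a resampled input $(Y')^t$ using fresh randomness. Let $Y''$ be the proposal if the pair satisfies the inequality defining $E$, and let $Y''=Y'$ otherwise. This is a Metropolis step. The pair $(Y',(Y')^t)$ is exchangeable and the acceptance rule is symmetric, so $Y''\sim\mu^n$.

Put $m=\mathbb E\,\Delta(Y',Y'')=\mathbb E[N\mathbf 1_E]$. Every changed symbol must have been selected for resampling, so a transition from $y'$ to $y''$ has probability at most $t^{\Delta(y',y'')}$. Hence

$$H(Y''\mid S)\ge H(Y''\mid S,Y')=H(Y''\mid Y')\ge m\log(1/t).$$

The acceptance rule gives $\mathbb E\|f(Y'')-f(Y')\|^p\le L^pd_+m$. Apply (3) to $Y''$, and then Lemma A.2 with $J_n^*\ge J^*$:

$$nJ^*+\lambda m\log(1/t)\ \le\ nJ^*+2\eta n+(2L^p+1)d_+m.$$

This is (4). ∎

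Let $\kappa_0=1-\sum_b\mu(b)^2>0$. Then $N$ is binomial with mean $\kappa_0tn$.

**Proof of Theorem 4.1(i).** Take $L=\mathrm{Lip}(f)$, so that $E$ always holds. Take $\eta=J(f)-J^*$ and $\log(1/t)=1+(2L^p+1)d_+/\lambda$. Then (4) gives

$$J(f)-J^*\ \ge\ \frac{\kappa_0\lambda}{2e}\exp\Big(-\frac{(2L^p+1)d_+}{\lambda}\Big).\qquad∎$$

**Proof of Theorem 4.2.** Take $t_0=e^{-4d_+/\lambda}$ and $L^p=\lambda\log(1/t)/(8d_+)$. For $t\le t_0$, the bracket in (4) is at least $2d_+$. Thus $\mathbb E[N\mathbf 1_E]\le\eta n/d_+$. Chernoff's and Markov's inequalities give

$$\Pr(E)\le\Pr\Big(N<\frac{\kappa_0tn}2\Big)+\frac{2\,\mathbb E[N\mathbf 1_E]}{\kappa_0tn}\le e^{-\kappa_0tn/8}+\frac{2\eta}{\kappa_0d_+t}.\qquad∎$$

## B. Proof of Theorem 4.1(ii)

We use two known results about probability measures on Polish spaces.

- **Entropic transport** (Csiszár, 1975; Rüschendorf and Thomsen, 1993; see Nutz, 2021, Section 4). For a bounded measurable cost $d$ and $\lambda>0$, the functional $\int d\,\mathrm d\pi+\lambda\,\mathrm{KL}(\pi\|P\otimes Q)$ has a unique minimizer among couplings of $P$ and $Q$. Its density with respect to $P\otimes Q$ is $\exp((\varphi(s)+\psi(v)-d(s,v))/\lambda)$, for real-valued measurable $\varphi,\psi$.
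- **Marton's inequality** (Marton, 1986). Any law $\nu$ on the $n$-fold product space can be coupled with $P^n$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(\nu\|P^n)/2}$.

### B.1. The Optimal Single-Block Coupling

Let $\pi$ be a law of $(S_1,V)$ attaining $D(H)$. Let $Q$ be the law of $V=(X',Y')$, and let $Q_b$ be the law of $X'$ given $Y'=b$.

**Lemma B.1.** *We have $I(S_1;V)=H$. The density $r=\mathrm d\pi/\mathrm d(P\otimes Q)$ satisfies $M^{-1}\le r\le M$, where $M=e^{2d_{\max}/\lambda}$. If $V^\circ=(X^\circ,Y')$ with $X^\circ$ drawn afresh from $Q_{Y'}$, then*

$$\beta:=\mathbb E\sqrt{r(S_1,V^\circ)/r(S_1,V)}\ \in(0,1).$$

*Proof.* By (2), every coupling of $P$ and $Q$ has $\mathbb Ed+\lambda I\ge J^*+\lambda H$. The coupling $\pi$ has $\mathbb Ed=J^*$ and $I\le H$. So $I=H$, and $\pi$ is the entropic minimizer. The form of its density gives

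$$M^{-1}r(s,v')\,r(s',v)\le r(s,v)\,r(s',v')\le M\,r(s,v')\,r(s',v).$$

Integrating $(s',v')$ against $P\otimes Q$ proves the bounds on $r$ outside null sets of $s$ and of $v$, which we discard.

Next, $\beta=\mathbb E\int\sqrt{r(s,V)r(s,V^\circ)}\,P(\mathrm ds)$ lies in $(0,1]$ by the Cauchy–Schwarz inequality. If $\beta=1$, then $r(\cdot,V)=r(\cdot,V^\circ)$ almost surely, so the law of $S_1$ given $V$ depends only on $Y'$. Then

$$H=I(S_1;V)=I(S_1;Y')=H-H(Y'\mid S_1).$$

But $\Pr(Y'=b\mid S_1)\ge\mu(b)/M$ for each of the $q\ge2$ symbols. Hence $H(Y'\mid S_1)>0$, a contradiction. ∎

### B.2. The Estimator

Fix an integer $k\ge1$. For each $j\in[n]$, let $\Gamma(j)$ consist of $j$ and $k$ independent uniform samples from $[n]$, chosen independently over $j$. Independently of $\Gamma$, let $\tau_{ij}(b)$, for $i,j\in[n]$ and $b\in\mathcal Y$, be i.i.d. uniform on $\mathbb R/\mathbb Z$. Choose measurable maps $g_b$ that send the uniform law on $\mathbb R/\mathbb Z$ to $Q_b$. Define

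$$U_i(y)=\sum_{j:\ i\in\Gamma(j)}\tau_{ij}(y_j)\pmod 1,\qquad f_i(y)=g_{y_i}\big(U_i(y)\big).$$

Changing $y_j$ affects only the blocks in $\Gamma(j)$. Every realization therefore satisfies

$$\mathrm{Lip}(f)^p\le a(k+1)/d_-. \tag{5}$$

Write $\Gamma(T)=\bigcup_{j\in T}\Gamma(j)\supseteq T$ and $u(T)=n-|\Gamma(T)|$.

**Lemma B.2.** *(a) Fix $\Gamma$, and let $y,y'$ differ exactly on $T$. The pairs $(U_i(y),U_i(y'))$ are independent over $i$ and have uniform entries. The two entries are independent for $i\in\Gamma(T)$ and equal otherwise.*

*(b) For fixed $T$ and $A\ge1$, we have $\mathbb E A^{u(T)}\le\big(1+(A-1)e^{-k|T|/n}\big)^n$.*

*Proof.* (a) Different blocks use disjoint tables, and each sum is nonempty. If $i\in\Gamma(j)$ for some $j\in T$, then $\tau_{ij}(y_j)$ occurs in $U_i(y)$ and not in $U_i(y')$. Otherwise the two sums coincide.

(b) Expanding $A^{u(T)}=\prod_i\big(1+(A-1)\mathbf 1\{i\notin\Gamma(T)\}\big)$ gives

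$$\mathbb EA^{u(T)}\le\sum_{I\subseteq[n]}(A-1)^{|I|}\Big(1-\frac{|I|}n\Big)^{k|T|}\le\sum_{I\subseteq[n]}\big((A-1)e^{-k|T|/n}\big)^{|I|}.$$

The last sum equals the stated bound. ∎

### B.3. Bounding the Index

Draw $Y'\sim\mu^n$ independently of $(\Gamma,\tau)$. Put $V_i(y)=(f_i(y),y_i)$ and $V_i=V_i(Y')$. Given all these variables, draw the $\tilde S_i$ independently from $r(s,V_i)P(\mathrm ds)$. By Lemma B.2(a), the pairs $(\tilde S_i,V_i)$ are i.i.d. with law $\pi$ and jointly independent of $\Gamma$.

Given $f$, the vector $V$ has law $p_{f(Y),Y}$. The conditional law $\nu_f$ of $\tilde S$ has density $\sum_y\prod_i\mu(y_i)r(s_i,V_i(y))$ with respect to $P^n$. Its value at $\tilde S$ is

$$Z=\sum_y z(y),\qquad z(y)=\prod_i\mu(y_i)\,r(\tilde S_i,V_i(y)).$$

Thus $\mathbb E\,\mathrm{KL}(\nu_f\|P^n)=\mathbb E\log Z$. For each $f$, glue the coupling $(\tilde S,V)$ to Marton's coupling of $\nu_f$ and $P^n$. Each differing block costs at most $d_{\max}$. Averaging over $f$ and using Jensen's inequality gives

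$$\mathbb E J(f)\ \le\ J^*+d_{\max}\sqrt{\frac{\mathbb E\log Z}{2n}}. \tag{6}$$

Set

$$\alpha=\frac{1-\beta}2,\qquad B_0=\frac{M}{\sqrt{\min_b\mu(b)}},\qquad B=\frac{qB_0}\beta.$$

Fix $\delta\in(0,1/2)$ with $h(\delta)+\delta\log B\le\alpha$. These constants do not depend on $n$ or $k$. Define

$$Z_{\rm near}=\sum_{\Delta(y,Y')\le\delta n}\frac{z(y)}{z(Y')}\ \ge1,\qquad Z_{\rm far}=\sum_{\Delta(y,Y')>\delta n}z(y).$$

Since $Z=z(Y')Z_{\rm near}+Z_{\rm far}$,

$$\log Z\le\log^+z(Y')+\log Z_{\rm near}+\log(1+Z_{\rm far}). \tag{7}$$

**The true input.** The variable $\log z(Y')$ is a sum of $n$ bounded i.i.d. terms with mean $-H+I(S_1;V)=0$. Hence $\mathbb E\log^+z(Y')\le C\sqrt n$.

**Nearby inputs.** Label $\mathcal Y$ by $\mathbb Z_q$, and write $y=Y'+\omega$ for a fixed $\omega\in\mathbb Z_q^n$ with support $T$. Given $\Gamma$ and $Y'$, the triples $(\tilde S_i,V_i,V_i(Y'+\omega))$ are independent by Lemma B.2(a). The law of the $i$-th triple depends on $Y'$ only through $Y_i'$, so the triples are also independent given $\Gamma$ alone.

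In $\sqrt{z(Y'+\omega)/z(Y')}$, the $i$-th factor equals $1$ outside $\Gamma(T)$, has mean $\beta$ on $\Gamma(T)\setminus T$, and is at most $B_0$ on $T$. Therefore

$$\mathbb E\sqrt{z(Y'+\omega)/z(Y')}\le(B_0/\beta)^{|T|}\,\mathbb E\beta^{|\Gamma(T)|}.$$

Apply Lemma B.2(b) with $A=1/\beta$, and use $1-e^{-x}\ge\frac12\min(x,1)$:

$$\mathbb E\beta^{|\Gamma(T)|}\le\Big(1-(1-\beta)\big(1-e^{-k|T|/n}\big)\Big)^n\le e^{-\alpha k|T|}+e^{-\alpha n}.$$

Subadditivity of the square root and the bound $\sum_{j\le\delta n}\binom nj\le e^{nh(\delta)}$ now give

$$\mathbb E\sqrt{Z_{\rm near}}\le\sum_{j\le\delta n}\binom njB^j\big(e^{-\alpha kj}+e^{-\alpha n}\big)\le\exp\big(nBe^{-\alpha k}\big)+1.$$

By Jensen's inequality, $\mathbb E\log Z_{\rm near}\le2\log2+2nBe^{-\alpha k}$.

**Distant inputs.** Let $w(b\mid s)=\mu(b)\int r(s,(x',b))\,Q_b(\mathrm dx')$. Then $\sum_bw(b\mid s)=1$ and $w(b\mid s)\ge\mu(b)/M$.

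Condition on $(\Gamma,V,\tilde S)$, and let $y$ differ from $Y'$ exactly on $T$. By Lemma B.2(a), the factors of $z(y)$ with $i\in\Gamma(T)$ are independent, with means $w(y_i\mid\tilde S_i)$. Each remaining factor is at most $M^2w(y_i\mid\tilde S_i)$. Thus

$$\mathbb E[z(y)\mid\Gamma,V,\tilde S]\le M^{2u(T)}\prod_iw(y_i\mid\tilde S_i).$$

Now average over $\Gamma$, which is independent of $(V,\tilde S)$. For $|T|>\delta n$, Lemma B.2(b) gives $\mathbb EM^{2u(T)}\le\exp(nM^2e^{-\delta k})$. The products of the $w$'s sum to $1$ over $y$, so $\mathbb EZ_{\rm far}\le\exp(nM^2e^{-\delta k})$. Hence $\mathbb E\log(1+Z_{\rm far})\le\log2+nM^2e^{-\delta k}$.

**Conclusion.** By (7), $\mathbb E\log Z\le C\sqrt n+Cne^{-\min(\alpha,\delta)k}$. By (6), some realization has

$$J(f)\le J^*+Cn^{-1/4}+Ce^{-\min(\alpha,\delta)k/2}.$$

If $K^p\ge2a/d_-$, take $k=\lfloor d_-K^p/a\rfloor-1$ and use (5). For smaller $K$, a constant estimator has $J(f)\le d_{\max}$, which satisfies the claim after enlarging $C$. ∎

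## C. Proof of Theorem 4.3

No single-letter formula is available here, so we use the freed entropy to build a better estimator directly. Put $L=\mathrm{Lip}(f)$ and $\eta=J(f)-J_n^*$. Fix $t\in(0,1/e]$, to be chosen below.

**Step 1: Remeasure a few symbols.** Let $(S,Y')$ attain $J(f)$. Using fresh randomness, draw $X^\circ\sim p_{X|Y}(\cdot\mid Y')$ and then a new measurement $Y^\circ$ of $X^\circ$. Form $Y''$ by replacing each $Y_i'$ by $Y_i^\circ$, independently with probability $t$.

Given $X^\circ$, the vectors $Y'$ and $Y^\circ$ are independent with the same product law. Hence $Y''\sim p_Y$. Also, $N=\Delta(Y',Y'')$ is conditionally a sum of independent indicators with mean in $[\kappa tn,tn]$. With $m=\kappa tn/2$, Chernoff's inequality gives

$$\Pr(N<m)\le e^{-\kappa tn/8}.$$

A transition from $y'$ to $y$ has probability at most $t^{\Delta(y',y)}$, so

$$\pi_0(y\mid s):=\Pr(Y''=y,\ N\ge m\mid S=s)\le t^m. \tag{8}$$

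By Lemma A.2,

$$\tfrac1n\mathbb E\,d_n\big(S,(f(Y''),Y'')\big)\le J_n^*+2\eta+(2L^p+1)d_+t. \tag{9}$$

**Step 2: Correct a few blocks.** Choose a grid of $G\ge2$ points in $\mathcal X$ whose rounding map satisfies $\|x-[x]\|^p\le\rho/2$. The size $G$ depends only on $a,p,\rho$. Let

$$\ell=\Big\lfloor\frac{m\log(1/t)}{4\log G}\Big\rfloor .$$

Then $\ell\le n$ and $G^\ell\le t^{-m/4}$.

The hypothesis gives $\mathbb E\|X-f(Y'')\|^p\ge n\rho$. So some fixed set $I$ of $\ell$ blocks contributes at least $\ell\rho$ to this expectation. Let $\Xi(S)=([X_i])_{i\in I}$. Replacing the blocks of $f(Y'')$ in $I$ by $\Xi(S)$ lowers the left side of (9) by at least $\ell\rho/(2n)$.

**Step 3: Make the correction a function of the input.** Let $Q(\cdot\mid y)$ be the law of $\Xi(S)$ given $Y''=y$. Draw a table $\xi(y)\sim Q(\cdot\mid y)$, independently for each $y$ in the support of $p_Y$. Let $\tilde f(y)$ equal $\xi(y)$ on $I$ and $f(y)$ elsewhere.

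Given the table, draw $\tilde Y\sim p_Y$. Then draw $\tilde S$ from the law of $S$ conditioned on $(Y'',\Xi(S))=(\tilde Y,\xi(\tilde Y))$. Averaged over the table, $(\tilde S,\tilde Y,\xi(\tilde Y))$ has the law of $(S,Y'',\Xi(S))$. Its expected cost is therefore the one obtained in Step 2.

For a fixed table, $\tilde S$ has the following density with respect to $p_{X,Y}$, where terms with zero denominator are omitted:

$$Z(s)=\sum_y\Pr(Y''=y\mid S=s)\,\frac{\mathbf 1\{\xi(y)=\Xi(s)\}}{Q(\Xi(s)\mid y)}.$$

Define $Z_0(s)\le Z(s)$ by replacing the first factor with $\pi_0(y\mid s)$ and keeping only those $y$ with $Q(\Xi(s)\mid y)\ge t^{m/2}$. The terms of $Z_0(s)$ are independent, and by (8) each is at most $t^{m/2}$. Their total mean is

$$\bar Z_0(s)=\Pr\big(N\ge m,\ Q(\Xi(S)\mid Y'')\ge t^{m/2}\ \big|\ S=s\big)\le1.$$

Hence $\mathrm{Var}\,Z_0(s)\le t^{m/2}$. Since $\Xi$ takes at most $G^\ell$ values,

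$$\Pr\big(Q(\Xi(S)\mid Y'')<t^{m/2}\big)\le G^\ell t^{m/2}\le t^{m/4}.$$

The total variation distance between $p_{X,Y}$ and the law of $\tilde S$ given the table therefore has expectation

$$\mathbb E(1-Z(S))_+\le\mathbb E\big(1-\bar Z_0(S)\big)+\mathbb E\big|Z_0(S)-\bar Z_0(S)\big|\le e^{-\kappa tn/8}+2t^{m/4}\le3e^{-\kappa tn/8},$$

where $S$ is independent of the table. A maximal coupling corrects the law of $\tilde S$ at a cost per block of at most $d_{\max}$ times this distance.

**Step 4: Compare with the optimum.** Every realization of $\tilde f$ is a deterministic estimator, so

$$J_n^*\le\mathbb EJ(\tilde f)\le J_n^*+2\eta+(2L^p+1)d_+t-\frac{\ell\rho}{2n}+3d_{\max}e^{-\kappa tn/8}.$$

Set $\lambda'=\rho\kappa/(16\log G)$. Then $\ell\rho/(2n)\ge\lambda't\log(1/t)-\rho/(2n)$. Choose

$$\log(1/t)=1+(2L^p+1)d_+/\lambda'.$$

Using $e^{-x}\le1/x$, we obtain

$$\lambda't\ \le\ 2\eta+\frac{\rho}{2n}+\frac{24\,d_{\max}}{\kappa tn}.$$

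Multiplying by $t\le1$ gives

$$\eta+\frac1n\ \ge\ c\,t^2\ \ge\ e^{-C(1+L^p)},$$

with constants depending only on $a,p,d_+,\kappa$ and $\rho$. ∎
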